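\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,paralist}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Synthesizing Quadratic Control Lyapunov Functions in Polynomial Time for a Fixed Number of Modes and Nonlinear Gates and a Fixed Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the search for a quadratic control Lyapunov function (CLF) that certifies a reach-while-stay property of a switched polynomial system. The constraints are disjunctive, and the standard iteration bound for counterexample guided synthesis is exponential in the number of unknown coefficients. We show that the problem is fixed-parameter tractable. Suppose that the plant has $|Q|$ modes, that its vector fields are affine in the state and in the outputs of $s$ quadratic gates, that the specification is given by quadratic inequalities, and that the template contains a CLF with normalized margin $\eps$. For fixed $|Q|$ and $s$, we find a CLF deterministically in time $\exp(\eps^{-(|Q|+s)/2-4-o(1)})$ times a fixed polynomial in the input size. The number of counterexamples is bounded independently of the state dimension and of the template size. Under the Exponential Time Hypothesis, for $|Q|\ge7$ and $|Q|+s\ge12$, the exponent $(|Q|+s)/2$ is optimal up to an additive constant.
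\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper asks whether certificate-based synthesis of switching controllers can provably escape the curse of dimensionality. The specification is \emph{reach-while-stay} (RWS): every trace that starts in an initial set must reach a goal set without leaving a safe set. Ravanbakhsh and Sankaranarayanan~\cite{RS15} showed that a control Lyapunov function (CLF) yields such a controller with a minimum dwell time. They searched for quadratic CLFs by counterexample guided inductive synthesis (CEGIS), which avoids an explicit partition of the state space.

Their guarantees are nevertheless exponential in two places. Each iteration calls solvers for NP-hard problems. The bound on the number of iterations is exponential in the number $m$ of coefficients, and $m=\Theta(n^2)$ for the full quadratic template in $n$ variables. A central difficulty is the disjunction in the CLF condition: at each state, \emph{some} mode must decrease the function. It makes the set of CLFs nonconvex.

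We show that both exponentials in $n$ can be removed when three other parameters are fixed. The first is the number $|Q|$ of modes. The second is the number $s$ of quadratic gates needed to evaluate the dynamics, so that $s=0$ for affine modes. The third is a margin $\eps$, which compares the slack in the CLF conditions with the fastest rate at which a wrong mode can \emph{increase} the function. No upper bound on decay rates is needed, so the plant may be arbitrarily stiff.

Our contributions are as follows.
(A) We show that a disjunction of $k$ quadratic inequalities that holds with a normalized margin has a certificate made of matrices of rank less than $k$, whose number does not depend on the dimension (Theorem~\ref{thm:cert}).
(B) We give a CEGIS procedure that searches over these matrices and leaves the template coefficients to a semidefinite program (Theorem~\ref{thm:general}).
(C) For quadratic templates and sets given by quadratic inequalities, we deduce that a CLF can be found, or the existence of one with margin $\eps$ refuted, in time
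\[
\exp\big(\eps^{-(|Q|+s)/2-4-o(1)}\big)\cdot\size^{O(1)} .
\]
Here $o(1)$ refers to $\eps\to0$ with $|Q|$ and $s$ fixed, and the degree of the polynomial is an absolute constant (Theorem~\ref{thm:main}).
(D) Under the Exponential Time Hypothesis (ETH), for $|Q|\ge7$ and $|Q|+s\ge12$, the exponent of $1/\eps$ cannot be lowered below $(|Q|+s-11)/2$. If $s$ is unbounded, the problem is NP-hard for seven modes and a constant margin (Theorem~\ref{thm:lower}).

\subsection{Related Work}

\paragraph{CEGIS} The method originates in program synthesis~\cite{Solar}. The follow-up~\cite{RS19} to~\cite{RS15} obtains a polynomial number of iterations by letting a demonstrator resolve the disjunction. Its guarantee concerns CLFs compatible with that demonstrator, and it does not bound the cost of the demonstrator. Branching over the disjuncts of a counterexample is used for polyhedral Lyapunov functions in~\cite{BS22}, with a depth that grows with the number of unknowns. We use no demonstrator, and we bound the total running time.

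\paragraph{Quadratic Stabilization} A stable convex combination of linear modes gives a quadratic CLF~\cite{Wicks}. The converse holds for two modes~\cite{Feron} and fails for three. The exact condition is the strict completeness of~\cite{Skafidas}. Sufficient conditions are usually posed as bilinear matrix inequalities, which are NP-hard in general~\cite{Toker}. We know of no published algorithm for the exact condition whose time is polynomial in $n$ for every fixed number of modes and fixed margin.

\paragraph{Few Quadratic Forms} Systems with a fixed number of quadratic constraints can be solved in polynomial time~\cite{Barvinok,GP}. This settles the verification of one candidate, but not the search over $m$ coefficients. Yuan's lemma~\cite{Yuan} and the S-lemma~\cite{PT} give exact certificates for two forms; see~\cite{SongXia} for extensions under additional hypotheses. For more forms, the special role of combinations with few eigenvalues of the wrong sign is known from Arutyunov's second-order conditions~\cite{Arutyunov} and from the topological theory of Agrachev and Lerario~\cite{AL}. Theorem~\ref{thm:cover} belongs to this circle of ideas, and we claim little novelty for it.

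\paragraph{Other Techniques} The square-root net in Theorem~\ref{thm:cert} adapts the classical approximation of convex bodies by polytopes~\cite{Dudley,BI}. Our potential function is that of the perceptron~\cite{Novikoff}. Guessing a label for each of a dimension-free number of witnesses follows core-set algorithms for clustering~\cite{BHI}.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. A tuple of matrices is treated as a block diagonal matrix. Quadratic forms are identified with symmetric matrices. The positive and negative parts of a symmetric matrix $N$ are $N_\pm\succeq0$, so $N=N_+-N_-$ and $N_+N_-=0$. For $\lambda$ in the probability simplex $\Delta_k\subset\R^k$, put $N_\lambda=\sum_i\lambda_iN_i$. If $p(x)$ has degree at most two, $p^h(z_0,x)$ is the quadratic form with $p^h(1,x)=p(x)$. All inputs are rational, and $\size$ is their total bit length.

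\paragraph{System Model} The state is $x\in\R^n$. The controller selects a mode $q$ from a finite set $Q$, and then $\dot x=f_q(x)$.

\begin{definition}[Plant with $s$ Gates]
A plant with $s$ gates consists of matrices $A_q$, $q\in Q$, and quadratic forms $g_1,\dots,g_s$ with $\|g_i\|\le1$. Its dynamics are
\begin{gather*}
f_q(x)=A_q\,z(x),\qquad z(x)=(1,x,v_1,\dots,v_s),\\
v_i=g_i(1,x,v_1,\dots,v_{i-1}).
\end{gather*}
\end{definition}

Every switched polynomial system has this form for some $s$, since the norm bound can be met by scaling $v_i$. A gate may involve all the state variables: $|x|^2$ costs one gate. A linear network of any size with boundedly many scalar polynomial elements of bounded degree has bounded $s$.

\paragraph{Specification} The initial, goal and safe sets are compact and have the form
\[
I=\{\iota\le0\},\quad G=\{\gamma\le0\},\quad S=\textstyle\bigcap_i\{\sigma_i\le0\},
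\]
where $\iota,\gamma,\sigma_i$ have degree at most two and $\|\gamma^h\|\le1$. The number of the $\sigma_i$ is unrestricted, so $S$ may be a box, or a polytope with ellipsoidal obstacles. The input includes a point where $\iota<0$ and, for each $i$, a point where $\sigma_i>0$.

\paragraph{Control Lyapunov Functions} A \emph{template} is a family $V(x)=x^TPx+2p^Tx+p_0$ in which $(P,p,p_0)$ depends affinely on a parameter $c$ in a box $C\subset\R^m$. The derivative of $V$ in mode $q$ is $\dot V_q(x)=D_q(z(x))$, where
\[
D_q(z)=2(Px+pz_0)^TA_qz,\qquad z=(z_0,x,v).
\]

\begin{definition}[CLF]\label{def:clf}
$V$ is a CLF with constant $\eta>0$ if
\begin{compactenum}[(C1)]
\item $V\ge\eta$ wherever some $\sigma_i\ge0$, and $V<0$ on $I$;
\item at each $x\notin G$ with $V(x)<\eta$, some mode has $\dot V_q(x)\le-\eta$.
\end{compactenum}
\end{definition}

Such a $V$ is a CLF in the sense of~\cite{RS15} for the compact safe set $\{V\le\eta/2\}\subseteq S$, with level $0$. Consider the controller that keeps mode $q$ until $\dot V_q\ge-\eta/4$ and then moves to a mode with derivative below $-\eta/2$. By Theorems~1 and~2 of~\cite{RS15}, it steers every state of $\{V\le0\}\supseteq I$ to $G$ inside $S$, with a positive lower bound on the time between switches.

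As in~\cite{RS15}, the search is allowed to miss solutions that have too little slack.

\begin{definition}[Margin]\label{def:margin}
$V$ has margin $\eps\in(0,1]$ if
\begin{compactenum}[(M1)]
\item $V(x)\ge|x|^2-1$ for all $x$, and $D_q(z)\le|z|^2$ for all $z$ and $q$;
\item $V\ge\eps$ wherever some $\sigma_i\ge0$, and $V\le-\eps$ on $I$;
\item at each $x$ with $V(x)\le\eps$ and $\gamma(x)\ge-\eps$, some mode has $\dot V_q(x)\le-\eps$.
\end{compactenum}
\end{definition}

Condition (M1) is a normalization. A strictly convex quadratic $V$ satisfies it once the units of $V$, of length and of time are suitably chosen. Suppose in addition that $V$ is positive wherever some $\sigma_i\ge0$, is negative on $I$, and has a decreasing mode at each point of $\{V\le0,\ \gamma\ge0\}$. Then it has a positive margin, by compactness.

\begin{problem}\label{prob}
Given a plant, a specification, a template and $\eps\in(0,1]$, return a CLF from the template together with its constant $\eta$, or report correctly that no member of the template has margin $\eps$.
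\end{problem}

\paragraph{Example} Let $x=(y,w)\in\R^2\times\R^{n-2}$, and let $R_1,R_2,R_3$ be the reflections of the plane in three lines at $60^\circ$ to each other. In mode $q$, let $\dot y=\frac25(\frac14\Id-R_q)y$ and $\dot w=-Bw$, where $B+B^T\succeq\Id$. No convex combination of the modes is stable, because the $y$-block has positive trace. For $V=|x|^2-1$ we have $\max_q\dot V_q\le|x|^2$ and $\min_q\dot V_q\le-|x|^2/5$. Take $S=[-2,2]^n$, $\iota=|x|^2-1/4$ and $\gamma=|x|^2-1/16$. Then $V$ has margin $1/100$, however large $n$ and $\|B\|$ are.

\section{Low-Rank Certificates for Disjunctions}

In this section the forms are fixed. We look for a short proof that at every point one of them is negative. A single negative definite combination need not exist, as the example shows. However, combinations that are negative semidefinite apart from $k-1$ directions always suffice. All proofs are in the appendix.

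\begin{theorem}\label{thm:cover}
Let $N_1,\dots,N_k$ be symmetric $\nu\times\nu$ matrices and let $D\subseteq\Delta_k$ be a polytope. Suppose that for each $z\ne0$ some $\lambda\in D$ has $z^TN_\lambda z<0$. Then for each $z\in\R^\nu$ there is $\lambda\in D$ with
\[
(N_\lambda)_+\,z=0\quad\text{and}\quad\rank\,(N_\lambda)_+\le k-1 .
\]
\end{theorem}

With a margin, a bounded number of these combinations is enough. For $\eps\in(0,1]$ put
\begin{equation}\label{eq:constants}
\begin{gathered}
\delta=\eps/32,\qquad K=\lceil k/\delta\rceil,\\
L=\big(\lceil\log_2(16k/\eps)\rceil\cdot\lceil k^{3/2}\delta^{-1/2}\rceil\big)^k .
\end{gathered}
\end{equation}
A \emph{grid weight} is a point of $\Delta_k$ whose entries are multiples of $1/K$.

\begin{theorem}\label{thm:cert}
Let $M_1,\dots,M_k\preceq\Id$, and suppose that $\min_iz^TM_iz\le-\eps$ for every unit vector $z$. Then there are grid weights $\lambda^1,\dots,\lambda^L$ and matrices $0\preceq Z_j\preceq2\,\Id$ of rank at most $k-1$ such that
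\begin{align}
M_{\lambda^j}&\preceq Z_j-10\delta\,\Id&&(1\le j\le L),\label{eq:A}\\
\min_j z^TZ_jz&\le\delta|z|^2&&\text{for all }z.\label{eq:B}
\end{align}
\end{theorem}

Conversely, \eqref{eq:A} and \eqref{eq:B} imply $\min_iz^TM_iz\le-9\delta|z|^2$. The certificate thus splits the disjunction in two. Condition~\eqref{eq:A} is a linear matrix inequality. Condition~\eqref{eq:B} carries the remaining nonconvexity, and it does not involve the $M_i$. It concerns only the tuple $Z$, which lies in a Frobenius ball of radius
\[
R=\sqrt{4kL}
\]
in every dimension.

\section{Synthesizing CLFs}

We first treat a general exists-forall formula. Let $C\subset\R^m$ be a box, and let $M_0(c),M_1(c),\dots,M_k(c)$ be symmetric matrices that depend affinely on $c$. The last $k$ have a common size $\nu$, and $M_0$ has any size. The formula is
\begin{equation}\label{eq:general}
(\exists c\in C)\ \Big[M_0(c)\prec0\ \wedge\ (\forall z\ne0)\bigvee_{i=1}^kz^TM_i(c)z<0\Big].
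\end{equation}
We say that $c$ has \emph{slack} $\eps$ if $M_0(c)\preceq-\eps\,\Id$ and $\min_{i\ge1}z^TM_i(c)z\le-\eps|z|^2$ for all $z$. We call $c$ \emph{normalized} if $M_i(c)\preceq\Id$ for all $i\ge1$.

The candidates of our procedure are tuples $Z=(Z_1,\dots,Z_L)$ of symmetric matrices. For each choice of grid weights $\lambda^1,\dots,\lambda^L$, put
\[
B(c,Z)=\big(M_0(c),\,M_{\lambda^1}(c)-Z_1,\dots,M_{\lambda^L}(c)-Z_L\big).
\]
For each such choice we explore a tree with root $Z=0$, down to depth $\lfloor R^2/\delta^2\rfloor$. Nodes with $\|Z\|_F>2R$ are discarded. Every other node is processed as follows.

\begin{compactenum}[Step 1)]
\item \emph{Fit the coefficients.} Solve a semidefinite program to obtain one of two outcomes.
\begin{compactenum}[(a)]
\item A point $c\in C$ with $B(c,Z)\preceq-6\delta\,\Id$. Go to Step~2.
\item A matrix witness $X=(X_0,\dots,X_L)\succeq0$ of trace one with $\langle X,B(c,Z)\rangle\ge-8\delta$ for all $c\in C$. The node has the single child $Z+\delta Y$, where $Y=(X_1,\dots,X_L)$.
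\end{compactenum}
\item \emph{Check the cover.} Search the span of the dominant eigenvectors of the $Z_j$ to obtain one of two outcomes.
\begin{compactenum}[(a)]
\item A proof that $\min_jz^TZ_jz\le4\delta$ for all unit $z$. Stop and return $c$.
\item A witness $z$ with $|z|\le1$ and $z^TZ_jz\ge3\delta$ for all $j$. The node has $L$ children $Z+\delta Y$. For the $j$th child, $Y$ equals $-zz^T$ in block $j$ and zero elsewhere.
\end{compactenum}
\end{compactenum}
If all trees are exhausted, the procedure reports failure. The appendix explains how to carry out the steps in rational arithmetic.

\begin{theorem}\label{thm:general}
Any point returned by the procedure has slack $\eps/16$. If $C$ contains a normalized point of slack $\eps$, the procedure returns a point. It visits $e^{O(E)}$ nodes and runs in deterministic time $e^{O(E)}\,\size^{O(1)}$, where
\[
E=kL\,\eps^{-2}\log(kL/\eps)
\]
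and the implied constants are absolute.
\end{theorem}

For fixed $k$ we have $E=O(\eps^{-k/2-2}\log^{k+1}(2/\eps))$.

\subsection{Searching for a CLF}

We now put Problem~\ref{prob} in the form~\eqref{eq:general}. Fix an integer $\rho$, depending only on $s$, such that $|z(x)|\le\rho$ whenever $|x|\le2$. It exists because $\|g_i\|\le1$. The disjuncts are the following $k=|Q|+s+4$ forms in $z=(z_0,x,v)$:
\begin{equation}\label{eq:forms}
\begin{gathered}
D_q\ \ (q\in Q),\qquad -V^h,\qquad\gamma^h,\qquad z_0^2-|z|^2/\rho^2,\\
E_i=\tfrac12\big(z_0v_i-g_i(z)\big)\ \ (1\le i\le s),\\
E_0=-(E_1+\dots+E_s)/(s+1).
\end{gathered}
\end{equation}
The conditions on $I$ and $S$ need no disjunction. We add multipliers $\tau_i\ge0$ to the unknowns and let $M_0$ have the blocks
\begin{equation}\label{eq:lmis}
\tau_i\sigma_i^h-V^h,\qquad V^h-\tau_0\iota^h,\qquad\tfrac12(|x|^2-3z_0^2)-V^h,
\end{equation}
regarded as forms in $(z_0,x)$. This gives our main result.

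\begin{theorem}\label{thm:main}
For plants with $|Q|$ modes and $s$ gates, Problem~\ref{prob} is solved by a deterministic algorithm in time $F\cdot\size^{O(1)}$, using at most $F$ witnesses, where
\[
F=\exp\Big(a\,\eps^{-(|Q|+s)/2-4}\,\log^{|Q|+s+5}(2/\eps)\Big).
\]
The constant $a$ depends only on $|Q|$ and $s$, and the degree of the polynomial is absolute. A returned CLF has constant $\eta=\eps/a'$, where $a'$ depends only on $s$.
\end{theorem}

\subsection{Optimality}

ETH implies, by the sparsification lemma~\cite{IPZ}, that satisfiability of 3-CNF formulas with $J$ clauses cannot be decided in time $2^{o(J)}$.

\begin{theorem}\label{thm:lower}
\begin{compactenum}[(a)]
\item Fix integers $q_0\ge7$ and $s\ge0$ with $d=q_0+s-11\ge1$. Under ETH, no algorithm solves Problem~\ref{prob} for plants with at most $q_0$ modes and at most $s$ gates in time $\exp(o(\eps^{-d/2}))\,\size^{O(1)}$.
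\item There is an absolute constant $\eps_0>0$ such that Problem~\ref{prob} is NP-hard for $\eps=\eps_0$, seven modes and an unrestricted number of gates.
\end{compactenum}
Both statements hold even when $G$, $I$ and $S$ are the balls of radii $1/4$, $1/2$ and $1$ about the origin.
\end{theorem}

Under ETH, therefore, each mode and each gate contributes $1/2$ to the optimal exponent of $1/\eps$, up to an additive constant in the total.

\section{Discussion}

Theorem~\ref{thm:main} is a complexity result. We have not implemented the procedure, and its worst-case constants are far too large for direct use.

The margin is measured in the Euclidean norm of the given coordinates. It may shrink with $n$, for instance when every CLF is badly conditioned, or when the modes push all $n$ coordinates at unit speed. For such families the theorem does not give polynomial time.

The upper bound concerns quadratic templates only, and a negative answer does not exclude other certificates or controllers. The lower bounds use templates in which one parameter enters several coefficients. We do not claim them for the full quadratic template.

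\section{Conclusion}

For a fixed number of modes and gates and a fixed margin, quadratic CLFs for RWS can be synthesized in polynomial time, although the set of solutions is nonconvex and the number of unknowns is unbounded. The nonconvexity can be confined to a bounded number of low-rank matrices, and counterexamples locate suitable matrices in a dimension-free number of steps. The additive gap in the exponent, and the complexity for general templates of higher degree, remain open.

\appendices
\section{Proofs}

\paragraph{Proof of Theorem~\ref{thm:cover}}
Since $D$ is convex, a partition of unity gives a continuous map $y\mapsto\lambda(y)\in D$ on the unit sphere with $y^TN_{\lambda(y)}y<0$. Put
\[
\Phi(y)=(N_{\lambda(y)})_-\,y .
\]
This map is continuous, and $y^T\Phi(y)\ge-y^TN_{\lambda(y)}y>0$. Hence $\Phi/|\Phi|$ is homotopic to the identity of the sphere, and so it is onto. Because $N_+N_-=0$, it follows that every $z\in\R^\nu$ lies in $\ker(N_\lambda)_+$ for some $\lambda\in D$.

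The map $N\mapsto N_+$ is continuous and semialgebraic. Consider the semialgebraic set
\[
\{(\lambda,z)\in D\times\R^\nu:\ \rank(N_\lambda)_+\ge k,\ (N_\lambda)_+z=0\}.
\]
Its fibers over $D$ have dimension at most $\nu-k$, and $\dim D\le k-1$. So it has dimension at most $\nu-1$, and its projection to $\R^\nu$ has empty interior. The conclusion of the theorem therefore holds for a dense set of $z$. The pairs $(\lambda,z)$ that satisfy the conclusion form a closed set and $D$ is compact, so it holds for all $z$. \hfill$\blacksquare$

\paragraph{Proof of Theorem~\ref{thm:cert}}
Let $\mu=\eps/(4k)$, $D=\{\lambda\in\Delta_k:\lambda_i\ge\mu\text{ for all }i\}$ and $N_i=M_i+12\delta\,\Id$. Given a unit vector $z$, choose $i$ with $z^TM_iz\le-\eps$ and put $\lambda=(1-\eps/4)e_i+\mu(1,\dots,1)\in D$. Then
\[
z^TM_\lambda z\le-(1-\eps/4)\eps+\eps/4\le-\eps/2<-12\delta ,
\]
so Theorem~\ref{thm:cover} applies to the $N_i$. Let $\Lambda$ be the set of $\lambda\in D$ with $\rank(N_\lambda)_+\le k-1$.

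For $\lambda\in\Lambda$ let $\Pi_\lambda$ be the orthogonal projection onto the range of $(N_\lambda)_+$. Put $t_i(\lambda)=\tr\big(\Pi_\lambda(2\,\Id-N_i)\big)$. Since $N_i\preceq2\,\Id$,
\begin{equation}\label{eq:t}
t_i(\lambda)\ge0,\qquad\sum_i\lambda_it_i(\lambda)\le2\tr\Pi_\lambda\le2(k-1).
\end{equation}

\emph{A comparison inequality.} Let $\lambda,\lambda'\in\Lambda$, and write $N,\Pi,t$ and $N',\Pi',t'$ for the associated objects. We claim that every unit $z\in\ker N_+$ satisfies
\begin{equation}\label{eq:key}
z^TN'_+z\le\sum_i(t_i-t'_i)(\lambda'_i-\lambda_i).
\end{equation}
The right side equals $\tr\big((\Pi'-\Pi)(N'-N)\big)$, that is,
\[
\big[\tr N'_+-\tr(\Pi N')\big]+\big[\tr N_+-\tr(\Pi'N)\big].
\]
The second bracket is nonnegative. The first is at least $\tr\big((\Id-\Pi)N'_+\big)$. Since $zz^T\preceq\Id-\Pi$, this proves~\eqref{eq:key}.

\emph{Choosing representatives.} For $\lambda\in\Lambda$ let $w_i$ be the power of two with $w_i\le\lambda_i<2w_i$. Each $w_i$ takes at most $\log_2(16k/\eps)$ values. Put
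\[
\xi_i=\lambda_i/w_i-w_it_i(\lambda).
\]
By~\eqref{eq:t}, $\xi_i\in[3-2k,2]$. Divide this interval into $\lceil k^{3/2}\delta^{-1/2}\rceil$ pieces of length at most $2\sqrt{\delta/k}$. Put two weights in the same class if, for every $i$, they have the same $w_i$ and their values $\xi_i$ lie in the same piece. There are at most $L$ classes.

Let $\lambda,\lambda'$ be in one class, and set $\alpha_i=(\lambda'_i-\lambda_i)/w_i$ and $\beta_i=w_i(t_i-t'_i)$. Then $\alpha_i+\beta_i=\xi'_i-\xi_i$. The right side of~\eqref{eq:key} is therefore
\[
\sum_i\alpha_i\beta_i\le\tfrac14|\xi'-\xi|^2\le\delta .
\]
Choose a representative of each nonempty class. List them as $\bar\lambda^1,\dots,\bar\lambda^L$, with repetitions if necessary, and put $Z_j=(N_{\bar\lambda^j})_+$. These matrices satisfy the stated rank and norm bounds. By Theorem~\ref{thm:cover}, every unit $z$ lies in $\ker(N_\lambda)_+$ for some $\lambda\in\Lambda$. Applying~\eqref{eq:key} to $\lambda$ and its representative gives~\eqref{eq:B}.

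\emph{Rounding.} Round each entry of $(1-\delta)\bar\lambda^j$ up to a multiple of $1/K$. The sum is at most $1-\delta+k/K\le1$, so there is a grid weight $\lambda^j\ge(1-\delta)\bar\lambda^j$. Using $M_i\preceq\Id$, $Z_j\succeq0$ and $12\delta\le1$, we obtain
\begin{align*}
M_{\lambda^j}&\preceq(1-\delta)M_{\bar\lambda^j}+\delta\,\Id\\
&\preceq(1-\delta)(Z_j-12\delta\,\Id)+\delta\,\Id\preceq Z_j-10\delta\,\Id .
\end{align*}
This is~\eqref{eq:A}. \hfill$\blacksquare$

\paragraph{Proof of Theorem~\ref{thm:general}}
\emph{Carrying out Step 1.} Let $X$ range over the positive semidefinite tuples of trace one. By the minimax theorem,
\[
\theta=\min_{c\in C}\lambda_{\max}\big(B(c,Z)\big)=\max_X\min_{c\in C}\langle X,B(c,Z)\rangle .
\]
Both sides are convex programs over explicit compact sets. The ellipsoid method~\cite{GLS} finds, in polynomial time, feasible rational points $c$ and $X$ whose values are within $\delta$ of $\theta$. If $\theta\le-7\delta$, then $c$ satisfies 1(a). Otherwise $X$ satisfies 1(b). Both conditions can be tested exactly.

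\emph{Carrying out Step 2.} Since $\|Z\|_F\le2R$, at most $256R^2/\delta^2$ eigenvalues of all the $Z_j$ together exceed $\delta/8$ in absolute value. Truncating approximate eigendecompositions therefore gives, in polynomial time, rational symmetric matrices $\tilde Z_j$ with $\|Z_j-\tilde Z_j\|\le\delta/4$ and total rank $O(R^2/\delta^2)$. Let $H$ be the sum of their ranges. Put
\[
\phi(z)=\min_jz^TZ_jz,\qquad\tilde\phi(z)=\min_jz^T\tilde Z_jz .
\]
On the unit ball, $|\phi-\tilde\phi|\le\delta/4$ and $\tilde\phi$ is $5R$-Lipschitz. Moreover, $\tilde\phi(z)$ depends only on the projection of $z$ to $H$.

A grid in a rational orthogonal basis of $H$ gives a $\delta/(20R)$-net of the unit ball of $H$ with $(R/\delta)^{O(R^2/\delta^2)}$ points. We evaluate $\phi$ on it. A net point with $\phi\ge3\delta$ is a witness for 2(b). If there is none, then $\phi(z)<3\delta+3\delta/4$ for every unit $z$, which is 2(a).

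\emph{Bit lengths.} Before forming a child, we truncate the entries of $Y$ toward zero to $O(\log(\nu LR/\delta))$ binary places. The result $\tilde Y$ then satisfies $\|\tilde Y-Y\|_F\le\delta/R$ and $\|\tilde Y\|_F\le\|Y\|_F\le1$. The child actually used is $Z+\delta\tilde Y$. Thus the bit length of every candidate is polynomial in $\size$, $L$ and $1/\eps$.

\emph{Soundness.} Suppose that $c$ is returned. Then $M_0(c)\preceq-6\delta\,\Id$. For each unit $z$, some $j$ has
\[
z^TM_{\lambda^j}(c)z\le z^TZ_jz-6\delta\le-2\delta=-\eps/16 .
\]
The left side is an average of the numbers $z^TM_i(c)z$, so $c$ has slack $\eps/16$.

\emph{Completeness.} Let $c^*$ be normalized with slack $\eps$. Theorem~\ref{thm:cert} gives grid weights and a tuple $Z^*$ that satisfies~\eqref{eq:B}, with
\[
\|Z^*\|_F\le R,\qquad B(c^*,Z^*)\preceq-10\delta\,\Id .
\]
Suppose that the procedure never returns, and consider the tree for these weights. We claim that each processed node $Z$ has a direction $Y$ with
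\begin{equation}\label{eq:progress}
\langle Y,Z^*-Z\rangle\ge2\delta .
\end{equation}
In case 1(b), the left side equals $\langle X,B(c^*,Z)\rangle-\langle X,B(c^*,Z^*)\rangle$, which is at least $-8\delta+10\delta$. In case 2(b), choose $j$ with $z^TZ^*_jz\le\delta$. For the $j$th child the left side equals $z^TZ_jz-z^TZ_j^*z\ge2\delta$.

If $\|Z-Z^*\|_F\le R$, then $Z$ is not discarded, and \eqref{eq:progress} gives $\langle\tilde Y,Z^*-Z\rangle\ge\delta$. Hence
\[
\|Z+\delta\tilde Y-Z^*\|_F^2\le\|Z-Z^*\|_F^2-\delta^2 .
\]
Starting from the root, we obtain a branch of processed nodes on which the squared distance at depth $t$ is at most $R^2-t\delta^2$. Applying the inequality once more at depth $\lfloor R^2/\delta^2\rfloor$ gives a negative squared distance. This is a contradiction.

\emph{Running time.} There are at most $(K+1)^{kL}$ trees, each with at most $(L+1)^{R^2/\delta^2}$ nodes. Since $R^2=4kL$, these numbers and the size of the net are all $e^{O(E)}$. \hfill$\blacksquare$

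\paragraph{Proof of Theorem~\ref{thm:main}}
We run the procedure on \eqref{eq:forms} and \eqref{eq:lmis} with $\eps'=\eps/\kappa$, where $\kappa\ge3$ is a sufficiently large integer that depends only on $s$. The bounds on time and witnesses follow from Theorem~\ref{thm:general} with $k=|Q|+s+4$.

\emph{A returned point is a CLF.} It has slack $\eta=\eps'/16$. The first two kinds of blocks in~\eqref{eq:lmis} give (C1). The last block gives $V(x)\ge(|x|^2-3)/2$. Let $x\notin G$ and $V(x)<\eta$, so that $|x|\le2$. At $z=z(x)$ all the $E_i$ vanish, the forms $\gamma^h$ and $z_0^2-|z|^2/\rho^2$ are nonnegative, and $-V^h>-\eta$. Some form in~\eqref{eq:forms} is at most $-\eta|z|^2\le-\eta$, so it must be one of the $D_q$. This is (C2).

Now suppose that a member $V$ of the template has margin $\eps$. It remains to show that it gives a normalized point of slack $\eps'$. Normalization follows from (M1), $\|\gamma^h\|\le1$ and $\|g_i\|\le1$.

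\emph{Slack of $M_0$.} Where $\sigma_i\ge0$, conditions (M1) and (M2) give
\[
V\ge(1-\tfrac\eps3)\eps+\tfrac\eps3(|x|^2-1)\ge\tfrac\eps3(1+|x|^2).
\]
On $I$ they give $|x|\le1$, and hence $V\le-\frac\eps3(1+|x|^2)$.

We use the S-lemma~\cite{PT}: if $f$ and $g$ have degree at most two, $g$ is positive somewhere, and $f\ge0$ on $\{g\ge0\}$, then $f-\tau g\ge0$ everywhere for some $\tau\ge0$. It provides multipliers for which the first two kinds of blocks are $\preceq-\frac\eps3\Id$. The last block is $\preceq-\frac12\Id$ by (M1).

Evaluating these inequalities at the points $x_i$ supplied with the input gives $\tau_i\le|V(x_i)|/\sigma_i(x_i)$ and $\tau_0\le|V(x_0)|/|\iota(x_0)|$. Maximizing over $C$ yields a box of polynomial bit length for the multipliers, and we give this box to the procedure.

\emph{Slack of the disjunction.} Suppose that all forms in~\eqref{eq:forms} exceed $-\eps'$ at a unit vector $z$. Then $z_0^2\ge1/\rho^2-\eps'\ge1/(2\rho^2)$. Put $z'=z/z_0=(1,x,v)$ and $\omega=2\rho^2\eps'$. For large $\kappa$ we have $\omega\le\eps/2$. Also $|z'|\le2\rho$, and all forms exceed $-\omega$ at $z'$.

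In particular $V(x)\le\eps$ and $\gamma(x)\ge-\eps$. By (M1), $|x|\le2$ and so $|z(x)|\le\rho$. By (M3), some $q$ has $D_q(z(x))\le-\eps$.

The inequalities for $E_0,\dots,E_s$ give $|v_i-g_i(z')|\le4s\omega$. Each $g_i$ depends only on earlier coordinates and is $4\rho$-Lipschitz on the ball of radius $2\rho$. Induction over the gates shows that $h=|z'-z(x)|$ is at most $\omega$ times a constant that depends only on $s$. For large $\kappa$ we therefore have $h\le\eps/(12\rho)$.

By (M1), $[y]=(|y|^2-D_q(y))^{1/2}$ is a seminorm. The form $D_q$ vanishes on vectors whose $z_0$ and $x$ components are zero, so $[z'-z(x)]=h$. Put $b=|z(x)|\in[1,\rho]$. Then $|z'|\le b+h$ and $[z']\ge\sqrt{b^2+\eps}-h\ge0$. Consequently
\begin{align*}
D_q(z')&\le(b+h)^2-\big(\sqrt{b^2+\eps}-h\big)^2\\
&\le-\eps+6\rho h\le-\eps/2\le-\omega .
\end{align*}
This is a contradiction. \hfill$\blacksquare$

\paragraph{Proof of Theorem~\ref{thm:lower}}
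Take a 3-CNF formula with $m$ variables and $J$ clauses. Let $p_j=(p'_j,p''_j)\in\R^{d_1}\times\R^{d_2}$, $1\le j\le J$, be rational points of the unit ball at mutual distance at least $r$, where $0<r\le1$. We build an instance with $d_1+7$ modes and $d_2+4$ gates, or with no gates if $d_2=0$. Each clause gets a block of state variables. Three modes test literals, and the others deal with states that are not concentrated on a single block.

\emph{The template.} The state is $x=(u_0,u,w_1,\dots,w_J)$, with $u_0\in\R$, $u\in\R^{d_1}$ and $w_j=(a_j,b_j)\in\R\times\R^3$. Let $C=[-1,1]^m$. The vector $\ell_j(c)\in\R^3$ lists the literals of clause $j$: the variable with index $l$ contributes $c_l$, and its negation contributes $-c_l$. With $\theta=1/20$, put
\begin{gather*}
t_j=|w_j|^2+2\theta a_j\,\ell_j(c)^Tb_j,\qquad T=\textstyle\sum_jt_j,\\
U=u_0^2+|u|^2+T,\qquad V=2U-1 .
\end{gather*}
Then $0.9|w_j|^2\le t_j\le1.1|w_j|^2$. Take $\gamma=|x|^2-1/16$, $\iota=|x|^2-1/4$ and $\sigma_1=|x|^2-1$. For every $c\in C$ we have $V\ge|x|^2-1$, and (M2) holds whenever $\eps\le1/32$.

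\emph{The modes.} Variables that are not mentioned stay constant.

(i) For $i=1,2,3$, \emph{literal mode} $i$ has $\dot a_j=b_{j,i}$ and $\dot b_j=-a_je_i-b_j$ in every block. Omitting the index $j$,
\begin{align}
\dot t&=-2|b|^2+2\theta b_i\,\ell^Tb-2\theta\ell_ia^2-2\theta a\,\ell^Tb\label{eq:literal}\\
&\le\theta(1-2\ell_i)a^2-(2-7\theta)|b|^2 .\notag
\end{align}
So $\dot t_j\le|w_j|^2$ always, and $\dot t_j\le-\theta|w_j|^2$ if $\ell_{j,i}=1$.

(ii) Consider the $d_1+2$ forms
\begin{equation}\label{eq:geometric}
u_0^2-T,\quad|u|^2-\sum_jt_j|p'_j|^2,\quad u_0u_i-\sum_jt_jp'_{j,i},
\end{equation}
together with minus their sum. With $y=(u_0,u)$, each has the shape $y^TBy+\sum_j\beta_jt_j$ for a symmetric $B$. It equals $\dot U$ along the linear field $\dot y=By/2$, $\dot w_j=\beta_jw_j/2$, which does not depend on $c$. These are the next $d_1+3$ modes.

(iii) The last mode is $\dot u_0=-u_0\Psi/2$, so that $\dot U=-u_0^2\Psi$. Here
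\[
\Psi=\sum_{j<l}|w_j|^2|w_l|^2|p''_j-p''_l|^2=m_0m_2-|m_1|^2,
\]
where $m_0=\sum_j|w_j|^2$, $m_1=\sum_j|w_j|^2p''_j$ and $m_2=\sum_j|w_j|^2|p''_j|^2$. The $d_2+2$ moments, $\Psi$ and $u_0\Psi$ are computed by $d_2+4$ gates of norm at most one. If $d_2=0$, the field is zero.

Finally, we multiply all fields by a positive constant, depending only on $d_1$, so that $D_q(z)\le|z|^2$. Then (M1) holds for all $c\in C$. Below, $\dot U$ refers to the fields before this scaling.

\emph{Unsatisfiable formulas.} Given $c\in C$, call a variable true if $c_l>0$. Some clause $j$ is false, so $\ell_{j,i}(c)\le0$ for $i=1,2,3$. Take $u_0=1$, $u=p'_j$, $a_j=1$ and all other coordinates zero, and rescale to $|x|=1/2$. All forms~\eqref{eq:geometric} and $\Psi$ vanish at $x$. By~\eqref{eq:literal}, $\dot U\ge0$ in the literal modes. Since $V(x)<0$ and $x\notin G$, condition (C2) fails. So the template contains no CLF.

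\emph{Satisfiable formulas.} Let $c\in\{-1,1\}^m$ encode a satisfying assignment. In this part all implied constants depend only on $d_1$. Put $\omega=\alpha r^2$, where $\alpha>0$ is a small constant depending only on $d_1$. If $V(x)\le1/32$ and $\gamma(x)\ge-1/32$, then $1/32\le|x|^2\le1$. We claim that some mode has $\dot U\le-\omega$ at such an $x$.

Suppose not. By the modes in (ii), all forms~\eqref{eq:geometric} are $O(\omega)$ in absolute value. Thus $u_0^2=T+O(\omega)$ and $|u|^2\le T+O(\omega)$, while $0.9|w|^2\le T\le1.1|w|^2$. Since $|x|^2\ge1/32$, both $u_0^2$ and $|w|^2$ are $\Omega(1)$ for small $\alpha$. Mode (iii) then gives $\Psi=O(\omega)$. Moreover,
\begin{align*}
\sum_{j<l}t_jt_l|p'_j-p'_l|^2&=T\sum_jt_j|p'_j|^2-\Big|\sum_jt_jp'_j\Big|^2\\
&=u_0^2|u|^2-|u_0u|^2+O(\omega)=O(\omega).
\end{align*}
Adding these two estimates and using $|p_j-p_l|\ge r$, we find that $\sum_{j<l}|w_j|^2|w_l|^2=O(\alpha)$.

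Let $j^*$ maximize $|w_j|$. Then
\[
|w|^2\big(|w|^2-|w_{j^*}|^2\big)\le|w|^4-\sum_j|w_j|^4=O(\alpha),
\]
so $|w|^2-|w_{j^*}|^2=O(\alpha)$. Clause $j^*$ has a true literal, and the corresponding mode gives
\[
\dot U\le-\theta|w_{j^*}|^2+\big(|w|^2-|w_{j^*}|^2\big)\le-\Omega(1)+O(\alpha).
\]
For small $\alpha$ this is below $-\omega$, which proves the claim. Hence $V$ has margin $\eps=\alpha'r^2$, where $\alpha'>0$ is a rational constant that depends only on $d_1$.

With this $\eps$, an algorithm for Problem~\ref{prob} returns a CLF exactly when the formula is satisfiable. It remains to choose the points. In both cases below the instance is built in polynomial time.

(a) Put $d_2=\max(s-4,0)$ and $d_1=d-d_2$. Then $0\le d_1\le q_0-7$, so the bounds on modes and gates hold. Choose the $p_j$ from a grid in $[0,1/d]^d$ with spacing $r=1/(d\lceil J^{1/d}\rceil)$. Then $\eps^{-d/2}=\Theta(J)$. The stated running time would decide satisfiability in time $2^{o(J)}$, contrary to ETH.

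(b) Put $d_1=0$, $d_2=J$, $p_j=e_j$ and $r=1$. There are seven modes, and $\eps$ is an absolute constant. \hfill$\blacksquare$

\end{document}
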